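\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{exa}[thm]{Example}
\newtheorem{alg}[thm]{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cell}{\mathrm{Cell}}

\title{Exact $k$-nearest neighbor search, index construction included,\\ with optimal quadratic dependence on the expansion constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the total time needed to find the exact $k$ nearest neighbors of $m$ query points among $n$ reference points of a metric space with expansion constant $c$, starting without an index. The compressed cover tree of Elkin and Kurlin solves this problem in near-linear time with a factor that can reach $c^{12}$.

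We lower the exponent of $c$ to $2$ for the construction and the queries together. A new data structure, the relay network, always gives exact answers and takes expected total time
$O\big(c^2(m+n)(\log_c\min\{m,n\}+\log^2c)+c^2mk\big)$.
We also prove that every algorithm based on distance evaluations needs time
$\Omega\big(\min\{mn,\;c^2(m+n)(1+\log_c\min\{m,n\})+cmk\}\big)$.
For fixed $k$ this determines the complexity within a factor $O(\log^2c)$, and within a constant factor if $\log\min\{m,n\}\ge\log^3c$. For $k\ge(c\log n)^{23}$ the lower bound is attained as well.
\end{abstract}

\section{Exact $k$-nearest neighbor search and summary of results}

Let $R$ be a reference set of $n$ points and $Q$ a query set of $m\ge1$ points in a metric space $(X,d)$. Comparing every query with every reference point takes time $O(mn)$. An index beats this only if its construction and all queries together are cheaper, so we study the total time. We use the real RAM model, where a distance between two input points costs $O(1)$. Logarithms without a base are binary.

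\begin{dfn}[balls and $k$ nearest neighbors]
For $x\in X$ and $t\in[0,\infty]$, put $B(x,t)=\{y\in R: d(x,y)<t\}$ and $\bar B(x,t)=\{y\in R: d(x,y)\le t\}$. Order $R$ by distance from $x$, breaking ties in a fixed way. Let $d_u(x)$ be the distance to the $u$-th point, with $d_u(x)=\infty$ for $u>n$. A set of \emph{$k$ nearest neighbors} of $x$ is a $k$-element subset of $\bar B(x,d_k(x))$ that contains $B(x,d_k(x))$.
\end{dfn}

\begin{dfn}[expansion constant \cite{KR,BKL}]\label{dfn:c}
The \emph{expansion constant} $c(A)$ of a finite metric space $A$ is the least number $c\ge2$ such that doubling the radius of a closed ball centered in $A$ multiplies the number of points of $A$ in it by at most $c$.
\end{dfn}

\begin{prob}[all $k$ nearest neighbors]\label{pro:knn}
Let $1\le k\le n$ and $c\ge\max_{q\in Q}c(R\cup\{q\})$. Find $k$ nearest neighbors of every $q\in Q$ in the least total time, as a function of $m,n,k,c$.
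\end{prob}

\noindent\textbf{Cover trees.}
Cover trees \cite{BKL} grew out of navigating nets \cite{KL1}. Elkin's thesis \cite[Chapter~3]{E} gave counterexamples to their original analysis and repaired it by a compressed cover tree; see also \cite[Corollary~3.10, Theorem~4.9]{EK}. This tree is built in time $O(c_m^8c^2n\log n)$ and answers a query in time $O(c^2(c_m^{10}\log n+ck)\log 2k)$. Here $c_m\le c$ is the minimized expansion constant, an analog of the doubling constant.

\medskip\noindent\textbf{Random samples.}
Searching through ever denser samples goes back to Clarkson \cite{Cl}, Karger and Ruhl \cite{KR}, and Hildrum et al.\ \cite{HKR}. If suitable samples are available, about $c^2$ distances per search step suffice \cite[Section~3.1]{DGGS}. Preparing the samples is more expensive. The metric skip list \cite{KR} was built in expected time $O(n\log n)$ for fixed $c$ by Ding et al.\ \cite{DGGS} in 2026, but it stores lists of $\Theta(c^3)$ entries at each point. Cayton's random ball cover \cite{Ca} has a smaller power of $c$ and is not near-linear in $n$.

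\medskip\noindent\textbf{Doubling dimension and lower bounds.}
The structures in \cite{HM,CG,GHSV} find approximate neighbors and hide an unspecified power of the doubling constant. Bounded doubling dimension alone does not allow a fast exact search \cite{HM}. The lower bounds of Krauthgamer and Lee \cite{KL2} concern a single query.

\begin{table}[ht]
\centering
\caption{Total time for Problem~\ref{pro:knn} with $m=n$ and $k=1$, in terms of $c$ alone.}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
Data structure & total time & reference\\ \hline
Compressed cover tree & $O(c^{12}n\log n)$ & \cite{E,EK}\\ \hline
Random ball cover & $O(c^{3/2}n^{3/2})$ expected & \cite{Ca}\\ \hline
Metric skip list & at least $\min\{c^3n,n^2\}$ up to a constant & \cite{KR,DGGS}\\ \hline
Relay network & $O(c^2n(\log_cn+\log^2c))$ expected & Corollary~\ref{cor:batch}\\ \hline
Any algorithm & $\Omega(\min\{c^2n\log_cn,\,n^2\})$ & Theorem~\ref{thm:lower}\\ \hline
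\end{tabular}
\end{table}

\noindent\textbf{New results.} Put $s=\min\{m,n\}$.
\begin{itemize}
\item Main Theorem~\ref{thm:main} builds an index and answers $m$ queries, arriving one at a time, in expected total time $O\big(c^2(m+n)(\log_c(n/k)+\log^2c)+c^2mk\big)$. No term has a higher power of $c$.
\item Corollary~\ref{cor:batch} replaces $n/k$ by $s$ when $Q$ is given in advance, and needs no knowledge of $c$. On the line, a factor $\log s$ is familiar from deferred data structuring \cite{KMR}.
\item Theorem~\ref{thm:lower} gives the lower bound $\Omega\big(\min\{mn,\,c^2(m+n)(1+\log_cs)+cmk\}\big)$.
\end{itemize}
For $m=n$, fixed $k$ and $c=n^\gamma$, the complexity is therefore $n^{\min\{2,1+2\gamma\}+o(1)}$. Brute force can be beaten by a polynomial factor exactly when $\gamma<1/2$.

A budget of $c^2$ lets a point inspect a ball only four times wider than the ball it wants to learn. To stay within this factor, we do not compute complete neighborhoods in dense samples. A link between two sample points is guaranteed only if a close pair of input points needs it, and the two points of that pair renew the ends of the link in turn. Passing candidates between neighbors is the idea of nearest neighbor descent \cite{DCL,BD}. To our knowledge, the alternating rule and its exactness guarantee are new.

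\section{Nested samples}

This section handles samples so sparse that any polynomial dependence on $c$ is affordable. Lemma~\ref{lem:descent} locates a point in these samples. Lemma~\ref{lem:candidates} then confines its neighbors to a small candidate set.

We assume that $n$ exceeds an absolute constant and that $c^2<n$, since otherwise brute force costs $O(c^2)$ per query.

\begin{lem}[growth]\label{lem:growth}
Let $x\in R\cup Q$ and let $a\ge0$ be an integer. Then $|B(x,2^at)|\le c^a(|B(x,t)|+1)$ for all $t$, and the same holds for closed balls. In particular, $|B(x,2^ad_u(x))|\le c^au$.
\end{lem}
\begin{proof}
For closed balls, apply Definition~\ref{dfn:c} $a$ times to a set $R\cup\{q\}$ containing $x$. Since $R$ is finite, an open ball of positive radius equals a closed ball of slightly smaller radius. Finally, $|B(x,d_u(x))|\le u-1$.
\end{proof}

\begin{dfn}[parameters and samples]\label{dfn:samples}
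Put
$$P=c\log n,\quad \Lambda=\log P,\quad \ell=\lceil200\Lambda\rceil,\quad K=\lceil P^7\rceil,\quad \Delta=\lceil\log(24c^2)\rceil .$$
Call $k$ \emph{large} if $k\ge P^{23}$ and \emph{small} otherwise. The \emph{base level} is $J=\lfloor\log(c^3/k)\rfloor$ for large $k$ and $J=\lfloor-23\Lambda\rfloor$ for small $k$. In both cases $2^J\le P^{-20}$ and $2^Jk\le c^3$. \emph{Levels} are the integers from $j_*=\min\{\lfloor-\log n\rfloor,J-2\Delta\}$ to $0$.

Fix $o\in R$ and give all $y\in R$ independent uniform labels $\xi(y)\in[0,1]$. The \emph{sample} at level $j$ is $S_j=\{o\}\cup\{y:\xi(y)\le2^j\}$, so $S_0=R$. The \emph{pivot} $p_j(x)$ is a nearest point of $S_j$ to $x$, fixed once it is computed. Put $r_j(x)=d(x,p_j(x))$. Let $t_j(x)$ be the distance from $x$ to its $\ell$-th nearest point in $S_j$, or $\infty$ if $|S_j|<\ell$.
\end{dfn}

The radii $r_j\le t_j$ are non-increasing in $j$ and $1$-Lipschitz in $x$, and $t_j>0$. Both $\ell$ and the number of levels are $O(\log n)$. In proofs we continue the ordering of $R$ around $x$ by infinitely many dummy points. They have their own labels and lie in no ball.

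\begin{lem}[sample counts]\label{lem:counts}
Let $x\in R\cup Q$.

\noindent(a) For levels $j\le j'$ and an integer $a\ge0$, we have $\E|B(x,2^at_j(x))\cap S_{j'}|=O(c^a\ell\,2^{j'-j})$.

\noindent(b) The following event $\T_x$ has probability $1-O(n^{-100})$. For every level $j$ and every open or closed ball $B$ with center $w\in R\cup\{x\}$,
\begin{equation}\label{eq:typical}
2^{j-1}|B|-O(\log n)\le|B\cap S_j|\le2^{j+1}|B|+O(\log n).
\end{equation}
On $\T_x$, for $j\le j'$, open balls satisfy the following bound, and so do closed balls:
\begin{equation}\label{eq:sample}
|B(w,2^at)\cap S_{j'}|=O\big(c^a2^{j'-j}(|B(w,t)\cap S_j|+\log n)\big).
\end{equation}
\end{lem}
\begin{proof}
(a) Let $U$ be the position of the $\ell$-th label at most $2^j$ in the ordering around $x$. Then $\E U=\ell2^{-j}$ and $t_j(x)\le d_U(x)$. Condition on the positions of these $\ell$ labels. Every other label is at most $2^{j'}$ with probability at most $2^{j'}$. By Lemma~\ref{lem:growth}, the conditional expectation is at most $\ell+1+2^{j'}c^aU$.

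(b) There are $O(n^2\log n)$ pairs of a ball and a level, so Chernoff's bound gives \eqref{eq:typical}. Applying its upper half, then Lemma~\ref{lem:growth}, then its lower half gives \eqref{eq:sample}.
\end{proof}

For any labels, the construction and any single query below take time $O(n^{20})$. So the failure of $\T_x$ contributes negligibly to expected times, and we omit this contribution.

\begin{dfn}[lists and scans]
For $j\le J$ and $z\in S_j$, the list $N_j(z)$ holds $\min\{K,|S_j|\}$ nearest points to $z$ in $S_j$, sorted by distance. To \emph{scan $S_j$ around $z$} is to read this list in order. If further points are needed, the scan \emph{overflows}: it sorts all of $S_j$ by distance from $z$ and continues.
\end{dfn}

We use the following consequence of \cite[Corollary~3.10, Theorem~4.9]{EK}. For a finite metric space $S$ and $2\le K\le|S|$, the $K$ nearest neighbors in $S$ of all points of $S$ can be found in time $O(c(S)^{12}|S|(K+\log|S|)\log K)$.

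\begin{lem}[time for the lists]\label{lem:lists}
All lists $N_j(z)$ are built in expected time $O(n)$.
\end{lem}
\begin{proof}
By \eqref{eq:sample} we have $c(S_j)=O(P)$, so level $j$ costs $O(P^{20}|S_j|)$. The levels $j\le J$ with $2^jn\ge1$ have expected total size $O(2^Jn)=O(nP^{-20})$. Each lower level is handled by brute force in expected time $O(1)$.
\end{proof}

\begin{alg}[descent of a point $x$, after \cite{Cl,KR,HKR}]\label{alg:descent}
Find $p_{j_*}(x)$ by brute force. For $j=j_*,\dots,J-1$, scan $S_{j+1}$ around $p_j(x)$ while the distance from $p_j(x)$ is less than $2r_j(x)$. Let $p_{j+1}(x)$ be the nearest point to $x$ among $p_j(x)$ and the scanned points.
\end{alg}

\begin{lem}[time of a descent]\label{lem:descent}
For $x\in R\cup Q$, Algorithm~\ref{alg:descent} finds pivots at all levels up to $J$ in expected time $O\big(c^2(1+\log_c(1+2^Jn))\big)$.
\end{lem}
\begin{proof}
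Any point closer to $x$ than $p_j(x)$ is at distance less than $2r_j(x)$ from $p_j(x)$, so the pivots are correct. The scanned points lie in $B(x,3r_j(x))\cap S_{j+1}$. By \eqref{eq:sample}, no scan overflows on $\T_x$.

Write $d_u=d_u(x)$, $M=2^{-J}$ and $g(u)=|B(x,3d_u)|\le\min\{n,c^2u\}$. Condition on the first position $u$ with a label at most $2^j$. Step $j$ then has expected cost $O\big(1+\sum_u4^j(1-2^j)^{u-1}g(u)\big)$. The number of steps is within the claimed bound, and
$$\sum_{j<J}4^j(1-2^j)^{u-1}=O(\max\{u,M\}^{-2}).$$
The positions $u\le M$ therefore contribute $O(c^2)$, and the positions $u>n$ contribute $O(1)$. It remains to show that $\sum g(u)/u^2=O(c^2)$ over any range $v\le u\le\min\{n,v\sqrt c\}$.

The terms with $g(u)\le c^{3/2}u$ sum to at most $c^{3/2}(1+\ln c)=O(c^2)$. Let $u_0$ be the first other position in the range, if there is one. Lemma~\ref{lem:growth} gives
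$$|B(x,\tfrac32d_{u_0})|+1\ge g(u_0)/c>v\sqrt c,$$
so $d_u<\frac32d_{u_0}$ throughout the range. Split the positions $u\ge u_0$ into two groups according to whether $d_u\le\frac43d_{u_0}$. In a group with first position $u_1$ we have $3d_u\le4d_{u_1}$, hence $g(u)\le c^2u_1$. The group contributes at most $c^2u_1\sum_{u\ge u_1}u^{-2}\le2c^2$.
\end{proof}

\begin{dfn}[candidate set]
For $w\in S_J$, put $\Cell(w)=\{y\in R:p_J(y)=w\}$. For a point $x$ with $z=p_J(x)$, the \emph{candidate set} is $C(x)=\bigcup_{w\in N_J(z)}\Cell(w)$. A radius $t$ is \emph{covered} for $x$ if $N_J(z)$ is all of $S_J$, or its last entry is farther than $2(r_J(x)+t)$ from $z$.
\end{dfn}

\begin{lem}[properties of $C(x)$]\label{lem:candidates}
Let $x\in R\cup Q$.

\noindent(a) If $t$ is covered for $x$, then $\bar B(x,t)\subseteq C(x)$.

\noindent(b) On $\T_x$, the radius $\max\{t_J(x),d_k(x)\}$ is covered for $x$.

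\noindent(c) On $\T_x$, the set $C(x)$ lies among the first $O(P^{10}2^{-J})$ points around $x$.
\end{lem}
\begin{proof}
(a) If $d(x,y)\le t$, then $r_J(y)\le r_J(x)+t$. Hence $d(z,p_J(y))\le2(r_J(x)+t)$.

(b) Let $t$ be this radius. By \eqref{eq:typical} and $2^Jk\le c^3$, we have $|B(x,t)\cap S_J|=O(c^3+\log n)$. Since $r_J(x)\le t$, the ball $\bar B(z,2(r_J(x)+t))$ lies in $B(x,8t)$. By \eqref{eq:sample} it contains $O(P^6)<K$ points of $S_J$.

(c) Let $y\in\Cell(w)$ with $w\in N_J(z)$ and $y\ne x$. Let $\sigma>0$ be the largest of $d(x,z)$, $d(z,w)$, $d(w,y)$, and let $v$ be $x$, $z$ or $y$, respectively. Then $|B(v,\sigma)\cap S_J|<K$. Both $d(x,y)$ and $d(x,v)$ are at most $3\sigma$, so $\bar B(x,d(x,y))\subseteq B(v,8\sigma)$. By \eqref{eq:sample} with $j'=0$, the latter ball has $O(c^3K2^{-J})$ points.
\end{proof}

\section{Relay network}\label{sec:relay}

This section introduces the structure that replaces the lists above level $J$. Its key property is Lemma~\ref{lem:search}: a ball of radius $t$ can be listed while inspecting only the concentric ball of radius $4t$.

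In Sections~\ref{sec:relay} and~\ref{sec:construction}, $k$ is small. We also assume $k\ge\ell$, because finding extra neighbors and discarding them will not change the final bound. Put
$$I=J-\Delta,\qquad F=\lfloor\log(\ell/(8k))\rfloor .$$
Then $I<J\le F<0$ and $|I|=O(\Lambda)$. The integers $I\le i<F$ are called \emph{stages}.

\begin{dfn}[budget]
The \emph{budget} of $x$ at level $i\ge I$ is $D_i(x)=t_{i-\Delta}(x)$. The point $x$ is \emph{balanced} at level $i$ if $4t_i(x)\le D_i(x)$. It is \emph{good up to level $i$} if it is balanced at all levels $I,\dots,i$.
\end{dfn}

\begin{lem}[balance is likely]\label{lem:balance}
A given point of $R\cup Q$ is unbalanced at a given level with probability $O(P^{-72})$.
\end{lem}
\begin{proof}
Let $u=\lceil2\ell2^{-i}\rceil$. Except with probability $e^{-\ell/4}\le P^{-72}$, at least $\ell$ of the first $u$ labels around $x$ are at most $2^i$. In that case $t_i(x)\le d_u(x)$.

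The ball $B(x,4d_u(x))$ has at most $c^2u$ points. The expected number of its labels at most $2^{i-\Delta}$ is at most $3c^2\ell2^{-\Delta}\le\ell/8$. Except with probability $2^{1-\ell}$, this number is less than $\ell-1$. The ball then has fewer than $\ell$ points of $S_{i-\Delta}$, so $D_i(x)\ge4d_u(x)$.
\end{proof}

\begin{dfn}[relay network]\label{dfn:network}
A \emph{relay network} has a set of \emph{arcs} $G_i\subseteq S_i\times S_{i+1}$ for every stage $i$, where $G_I=S_I\times S_{I+1}$.

\noindent(a) A point $x$ \emph{receives} $p\in S_{i+1}$ at stage $i$ if
$$(p_i(x),p)\in G_i\quad\text{and}\quad r_i(x)+d(p_i(x),p)<D_i(x).$$
Let $W_i(p)$ be the set of all $y\in R$ that receive $p$ at stage $i$.

\noindent(b) The point $x$ has \emph{relayed} a stage $i\le F-2$ if $(p,p_{i+2}(x))\in G_{i+1}$ for every $p$ that $x$ receives at stage $i$.
\end{dfn}

\begin{lem}[close points stay linked]\label{lem:relay}
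Let $i$ be a stage. Suppose that $x,y$ are good up to level $i$, have relayed all stages below $i$, and satisfy $5d(x,y)<\min\{D_i(x),D_i(y)\}$. Then at stage $i$ the point $y$ receives $p_{i+1}(x)$, and $x$ receives $p_{i+1}(y)$.
\end{lem}
\begin{proof}
We prove both claims for the stages $h=I,\dots,i$ by induction. By symmetry, it suffices to treat $y$.

The arc $(p_h(y),p_{h+1}(x))$ belongs to $G_h$. For $h=I$ this holds by definition. For $h>I$ it holds because $x$ receives $p_h(y)$ at stage $h-1$ and has relayed that stage.

The inequality in Definition~\ref{dfn:network}(a) is trivial if $D_h(y)=\infty$. Otherwise put $\delta=d(x,y)$. Then $5\delta<D_i(y)\le D_h(y)$ and $D_h(x)\le D_h(y)+\delta$. Both points are balanced at level $h$, so
\begin{align*}
r_h(y)+d(p_h(y),p_{h+1}(x))&\le2r_h(y)+\delta+r_{h+1}(x)\\
&\le\tfrac12D_h(y)+\delta+\tfrac14(D_h(y)+\delta)=\tfrac34D_h(y)+\tfrac54\delta<D_h(y).\qedhere
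\end{align*}
\end{proof}

\begin{lem}[search within a factor of four]\label{lem:search}
Let $J\le j\le F$ and $t=t_j(x)$. Suppose that $x$ and all points of $\bar B(x,t)$ are good up to level $j$ and have relayed all stages below $j-1$. Then some stage $h\le j-1$ satisfies $D_h(x)>6t$ or $D_h(x)=\infty$. Take the largest such $h$, put $p=p_{h+1}(x)$ and $r=r_{h+1}(x)$, and define
$$V_j(x)=\{y\in W_h(p):d(p,y)<t+r\},\qquad \bar V_j(x)=\{y\in W_h(p):d(p,y)\le t+r\}.$$
Then $B(x,t)\subseteq V_j(x)\subseteq B(x,4t)$ and $\bar B(x,t)\subseteq\bar V_j(x)\subseteq\bar B(x,4t)$.
\end{lem}
\begin{proof}
Balance at levels $I$ and $J$ gives $D_I(x)\ge4t_I(x)=4D_J(x)\ge16t_J(x)\ge16t$. Since $t>0$, the stage $h$ exists.

Let $y\in\bar B(x,t)$. Either both budgets at level $h$ are infinite, or $D_h(y)\ge D_h(x)-t>5t$. Lemma~\ref{lem:relay} gives $y\in W_h(p)$. The left inclusions now follow from $d(p,y)\le r+d(x,y)$.

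If $h=j-1$, then $r\le t$. Otherwise the maximality of $h$ gives $r\le D_{h+1}(x)/4\le3t/2$. In both cases $t+2r\le4t$, which proves the right inclusions.
\end{proof}

\section{Construction of a relay network}\label{sec:construction}

Algorithm~\ref{alg:build} builds the network stage by stage, using the earlier stages to find the next pivots. Theorem~\ref{thm:construction} proves its correctness and bounds its time.

A \emph{heap} will mean a Cartesian tree of a sequence of keys \cite{GBT}, which is a heap-ordered binary tree. A key is appended in amortized time $O(1)$. The keys below a threshold are listed in time $O(1+\text{output})$. The $b$ smallest keys are found in time $O(b)$ by Frederickson's algorithm \cite{F}.

\begin{dfn}[storage and safe points]
The set $G_I$ is implicit: the points received by $x$ at stage $I$ are found by scanning $S_{I+1}$ around $p_I(x)$. For $i>I$, the arcs of $G_i$ are kept in a hash table, and the arcs leaving each point form a heap keyed by length. Each $W_i(p)$ is split into $O(\Lambda)$ \emph{buckets}, its intersections with $S_J$, $S_{J+1}\setminus S_J,\dots,S_0\setminus S_{-1}$. Each bucket is a heap keyed by distance from $p$.

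A point $x$ is \emph{safe} at level $j$ if $t_J(x)$ is covered for $x$, and $x$ and all points of $C(x)$ are good up to level $j$. For each $z\in S_J$, we record the first level at which a cell of some point of $N_J(z)$ contains an unbalanced point. Safety is then tested in time $O(1)$.
\end{dfn}

\begin{alg}[Refine$(x,j)$ for $J\le j<F$]\label{alg:refine}
The input is a set of $\ell$ nearest points to $x$ in $S_j$, or all of $S_j$ if $|S_j|<\ell$. The output is the same for $S_{j+1}$.
\begin{enumerate}
\item If $x$ is safe at level $j$, select the output from the input points and $V_j(x)\cap(S_{j+1}\setminus S_j)$.
\item Otherwise select it from $C(x)\cap S_{j+1}$ if $t_J(x)$ is covered, and from $S_{j+1}$ if it is not.
\end{enumerate}
\end{alg}

\begin{alg}[construction]\label{alg:build}
Build the lists $N_j(z)$, then proceed as follows.
\begin{enumerate}
\item Run Algorithm~\ref{alg:descent} for all $x\in R$ and form the cells.
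\item For all $x\in R$ and $J-2\Delta\le j\le J$, scan $S_j$ around $p_j(x)$ in prefixes of lengths $\ell,2\ell,4\ell,\dots$. Let $t'$ be the $\ell$-th smallest distance from $x$ in the prefix. Stop when the last entry is farther than $r_j(x)+t'$ from $p_j(x)$, or $S_j$ is exhausted. Keep the $\ell$ points nearest to $x$.
\item For $i=I,\dots,F-1$:
\begin{enumerate}
\item for all $x\in R$, list the points $p$ received at stage $i$ and insert $x$ into each $W_i(p)$;
\item if $J\le i+1<F$, update the safety records and run Refine$(x,i+1)$ for all $x\in R$;
\item if $i\le F-2$, insert $(p,p_{i+2}(x))$ into $G_{i+1}$ for every pair $x,p$ from (a), unless this arc is present.
\end{enumerate}
\item Complete the safety records. For every stage $i>I$ and $z\in S_i$, put the points $y\in R$ with $p_i(y)=z$ into a heap $H_i(z)$ keyed by $r_i(y)-D_i(y)$.
\end{enumerate}
\end{alg}

\begin{lem}[cost of one point]\label{lem:point}
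Let $x\in R\cup Q$. Charge to $x$ its steps 1 and 2 of Algorithm~\ref{alg:build}, its calls of Refine, and $O(1)$ for each pair $(i,p)$ such that $x$ ever receives $p$ at stage $i$. Suppose that the conclusion of Lemma~\ref{lem:search} holds whenever step 1 of Refine is used. Then the expected charge is $O(c^2(\log_cn+\Lambda^2))$, whatever arcs the network contains.
\end{lem}
\begin{proof}
Lemma~\ref{lem:descent} bounds the descent. A scan in step 2 stops once its prefix has more points than $\bar B(p_j(x),r_j(x)+t_j(x))\cap S_j$, which lies in $B(x,4t_j(x))\cap S_j$. With linear-time selection, its expected cost is $O(c^2\ell)$ by Lemma~\ref{lem:counts}(a).

Every point received at stage $i$ lies in $B(x,t_{i-\Delta}(x))\cap S_{i+1}$. This set does not depend on the arcs, and its expected size is $O(\ell2^\Delta)=O(c^2\ell)$. On $\T_x$, the scans in step 2 and at stage $I$ read $O(P^2)$ entries by \eqref{eq:sample}, so they do not overflow.

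Step 1 of Refine finds $h$ in time $O(\Lambda)$ and lists a subset of $B(x,4t_j(x))\cap S_{j+1}$. Its expected cost is again $O(c^2\ell)$. Over $O(\Lambda)$ levels, these costs sum to $O(c^2\Lambda^2)$.

It remains to bound step 2 of Refine. On $\T_x$, Lemma~\ref{lem:candidates} shows that $t_J(x)$ is covered and that $C(x)$ lies in a set of $O(P^{33})$ points which does not depend on the labels. By Lemma~\ref{lem:balance} and a union bound over these points and the levels,
\begin{equation}\label{eq:unsafe}
\Pr(\T_x\text{ holds and }x\text{ is unsafe at some level})=O(P^{-38}).
\end{equation}
All uses of step 2 together cost $O(P^{34})$ on $\T_x$, so they add $O(1)$ in expectation.
\end{proof}

\begin{thm}[construction of a relay network]\label{thm:construction}
For any labels, Algorithm~\ref{alg:build} computes exact pivots and radii. At its end, all points of $R$ have relayed all stages $i\le F-2$, and all sets $W_i(p)$ are stored. Its expected time is $O(c^2n(\log_cn+\Lambda^2))$.
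\end{thm}
\begin{proof}
Step 2 is correct because every unread point is farther than $t'$ from $x$. When Refine$(x,j)$ is called, all points of $R$ have relayed the stages below $j-1$, and the sets $W_h(p)$ are stored for $h\le j-1$. If $x$ is safe, then $\bar B(x,t_j(x))\subseteq C(x)$ by Lemma~\ref{lem:candidates}(a), so Lemma~\ref{lem:search} applies. Thus $V_j(x)$ contains every point closer to $x$ than $t_j(x)$, and the output is correct. If $x$ is unsafe, the output is correct by Lemma~\ref{lem:candidates}(a) or by exhaustive search. Induction on the stage proves the first two claims.

Each received point causes $O(1)$ heap and hash operations. Updating the safety records takes one pass through $R$ and the lists per level. These passes, the empty buckets and step 4 cost $O(n\Lambda^2)$ in expectation. Lemmas~\ref{lem:lists} and~\ref{lem:point} bound the rest.
\end{proof}

\section{Algorithms for $k$-nearest neighbor queries}

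This section treats large and small $k$ separately and combines them in Theorem~\ref{thm:main}. For large $k$ no relay network is needed. We build the lists, run the descent for all points of $R$, and store each cell as a heap keyed by $-r_J(y)$. Cells are then pruned by the triangle inequality, as in \cite{Ca}.

\begin{alg}[query $q$ for large $k$]\label{alg:large}\leavevmode
\begin{enumerate}
\item Run the descent for $q$ and compute its distances to the points of $N_J(p_J(q))$. Join the heaps of their cells, with these distances as offsets, under $O(K)$ dummy nodes. This gives a heap on $C(q)$ with keys $\tau(y)=d(q,p_J(y))-r_J(y)$.
\item For $b=k,2k,4k,\dots$, select the $b$ points with the smallest keys. Let $t$ be the $k$-th smallest of their distances from $q$, or $\infty$ if $|C(q)|<k$. Stop when $t$ is at most the largest selected key, or $C(q)$ is exhausted.
\item If $t$ is covered for $q$, return the $k$ nearest selected points. Otherwise use brute force.
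\end{enumerate}
\end{alg}

\begin{lem}[large $k$]\label{lem:large}
Algorithm~\ref{alg:large} is always correct. Apart from the descent, it takes expected time $O(ck)$.
\end{lem}
\begin{proof}
Since $\tau(y)\le d(q,y)$, step 2 finds $k$ nearest points in $C(q)$. Lemma~\ref{lem:candidates}(a) gives correctness.

Write $d_k=d_k(q)$, and let $Z$ count the points $y\in R$ with $\tau(y)\le d_k$. On $\T_q$ the radius $d_k$ is covered. So the loop stops once $b>Z$, and brute force is not used. As $K\le k$, the time is $O(k+Z)$.

At most $ck$ points lie in $B(q,2d_k)$. Let $y$ be the $u$-th point around $q$, with $\delta=d(q,y)\ge2d_k$. If $\tau(y)\le d_k$, then $\delta\le d_k+2r_J(y)$, so $B(y,\delta/4)$ misses $S_J$. The ball $B(y,4\delta)$ contains $\bar B(q,\delta)$, hence $|B(y,\delta/4)|\ge u/c^4-1$ by Lemma~\ref{lem:growth}. Therefore
$$\E Z\le ck+\sum_{u\ge1}\exp\big(-2^J(u/c^4-1)\big)=O(ck+c^42^{-J})=O(ck).\qedhere$$
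\end{proof}

For small $k$, a query may need arcs that no reference point has created. It adds them, and the reference points respond. The arcs are kept for later queries.

\begin{alg}[query $q$ for small $k$]\label{alg:small}\leavevmode
\begin{enumerate}
\item Run steps 1--3 of Algorithm~\ref{alg:build} for the single point $x=q$, without adding $q$ to any cell, safety record or set $W_i(p)$. Whenever a new arc $(z,p)$ enters some $G_i$, \emph{propagate} it at once: list all $y\in H_i(z)$ with $r_i(y)-D_i(y)<-d(z,p)$, and insert them into $W_i(p)$. If $i\le F-2$, also insert the arcs $(p,p_{i+2}(y))$ into $G_{i+1}$ and propagate those that are new.
\item Put $t=t_F(q)$. If $q$ is unsafe at level $F$, go to step 4. Otherwise extract $B(q,t)$ from $V_F(q)$. If this ball has at least $k$ points, return the $k$ nearest of them.
\item List $\bar V_F(q)$ bucket by bucket in increasing order of level. As soon as the listed buckets contain $k$ points of $\bar B(q,t)$, return $B(q,t)$, filled up to size $k$ by points at distance $t$.
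\item If no answer has been returned, select $k$ nearest points in $C(q)$. Return them if they exist and their largest distance from $q$ is covered. Otherwise use brute force.
\end{enumerate}
\end{alg}

\begin{lem}[small $k$]\label{lem:small}
Algorithm~\ref{alg:small} is always correct. Any $m$ queries chosen independently of the random bits take expected total time $O\big(c^2(m+n)(\log_cn+\Lambda^2)+c^2mk\big)$.
\end{lem}
\begin{proof}
After each complete propagation, all points of $R$ have again relayed all stages $i\le F-2$, and all sets $W_i(p)$ are stored. When $q$ relays stage $i$, only later stages change, so its earlier stages remain relayed. The proof of Theorem~\ref{thm:construction} therefore applies to $q$. Steps 2 and 3 are correct by Lemma~\ref{lem:search}, and step 4 by Lemma~\ref{lem:candidates}(a).

Propagating an arc costs $O(1)$, plus $O(1)$ for each listed point $y$. Every new arc is created when some point receives a pivot, and we charge the first cost to that event. A listed point $y$ receives $p$ at stage $i$ for the first time, because the arc $(p_i(y),p)$ is new. So Lemma~\ref{lem:point}, summed over $R$ and the queries, bounds step 1 for the whole sequence.

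It remains to show that steps 2--4 cost $O(c^2k)$ per query in expectation. Step 2 lists a subset of $B(q,4t_F(q))$, whose expected size is $O(c^2\ell2^{-F})=O(c^2k)$.

Step 3 runs only if $t\le d_k=d_k(q)$. If $t<d_k$, it lists at most $|B(q,4d_k)|\le c^2k$ points. For the case $t=d_k$, put $u=|\bar B(q,d_k)|$. Since $d_k>0$, we have $k\le u\le|B(q,2d_k)|\le ck$. Let $j'\ge J$ be the least level with $|\bar B(q,d_k)\cap S_{j'}|\ge k$. The step lists a subset of $\bar B(q,4d_k)\cap S_{j'}$, and we bound the unconditional expected size of this set. The level $j'$ depends only on the labels in $\bar B(q,d_k)$, the $k$-th smallest of which has mean $k/(u+1)$. As $2^J\le1/c\le k/u$, we get $\E2^{j'}\le3k/u$. The labels outside this ball are independent of $j'$, so the expected size is at most
$$u+1+c^2(u+1)\cdot3k/u=O(c^2k).$$

Step 4 runs only if $q$ is unsafe or $t<d_k$. In the second case, at least $\ell-1$ of the first $k$ labels around $q$ are at most $2^F$. The expected number of such labels is at most $\ell/8$, so this has probability at most $2^{1-\ell}$. On $\T_q$ the step costs $O(P^{33})$ by Lemma~\ref{lem:candidates}. Together with \eqref{eq:unsafe}, this gives expected cost $O(1)$.
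\end{proof}

\begin{thm}[total time of construction and search]\label{thm:main}
Let $R$, $k$ and $c$ be given. Suppose that $m\ge1$ queries with $c(R\cup\{q\})\le c$, chosen independently of the random bits, arrive one at a time. One can return exact $k$ nearest neighbors of each query before seeing the next, in expected total time
$$O\Big(c^2(m+n)\big(\log_c(n/k)+\log^2c\big)+c^2mk\Big),$$
construction included. If $k\ge(c\log n)^{23}$, the expected total time is
$$O\Big(c^2(m+n)\big(1+\log_c(n/k)\big)+cmk\Big).$$
The answers are exact for all random bits, even if the given bound $c$ is wrong.
\end{thm}
\begin{proof}
For large $k$ we have $2^Jn\le c^3n/k$. Lemmas~\ref{lem:lists}, \ref{lem:descent} and~\ref{lem:large} give the second bound, which implies the first.

For small $k$, apply Theorem~\ref{thm:construction} and Lemma~\ref{lem:small}. Raising $k$ to $\ell$ adds only $O(c^2m\Lambda)$, and $\log_cn\le\log_c(n/k)+23\Lambda$. So it suffices to show that $\Lambda^2=O(\log_c(n/k)+\log^2c)$. If $c\ge\log n$, then $\Lambda\le2\log c$. Otherwise $\Lambda\le2\log\log n$, and for large $n$
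$$\log_c(n/k)\ge\frac{\log n-46\log\log n}{\log\log n}\ge\Lambda^2 .$$
No correctness proof used the expansion bound.
\end{proof}

\begin{cor}[time for Problem~\ref{pro:knn}]\label{cor:batch}
Let $s=\min\{m,n\}$. Without knowing $c$, one can solve Problem~\ref{pro:knn} in expected time
$$O\big(c^2(m+n)(\log_cs+\log^2c)+c^2mk\big).$$
If $c$ is given and $\max\{k,n/m\}\ge(c\log n)^{23}$, then expected time $O(c^2(m+n)(1+\log_cs)+cmk)$ suffices.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:main} with $k'=\max\{k,\lceil n/m\rceil\}$ and keep the $k$ nearest points of each answer. Since $n/k'\le s$ and $mk'\le mk+m+n$, both bounds follow when $c$ is given.

Let $T(c)$ be the first bound, including its constant. For $g\ge2$ we have $2T(g)\le T(2g)\le16T(g)$. Try the guesses $g=2,4,8,\dots$ with fresh random bits, and abort each run after $32T(g)$ steps. A completed run is correct. A run with $g\ge c$ is aborted with probability at most $1/32$. The expected total time is thus a sum of two geometric series, each $O(T(c))$.
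\end{proof}

\section{Examples and a lower bound for the total time}

Theorem~\ref{thm:lower} shows that the exponent $2$ cannot be lowered. Example~\ref{exa:hub} has about $c^2$ indistinguishable branches at every scale, while a few central branches keep its expansion constant at most $c$.

\begin{exa}[hub space]\label{exa:hub}
Fix integers $a\ge6$ and $h,w\ge1$. An alphabet $Y$ has $a$ \emph{hub} symbols and $b=a^2-a$ \emph{ordinary} symbols. The distance $d_Y$ between two distinct symbols is $1$, $2$ or $4$ if two, one or none of them are hubs. This is a metric.

A point of $X=Y^h\times[0,w]$ consists of a \emph{string} and a \emph{position}. If the strings $x,y$ first differ at index $i$, put $d((x,u),(y,v))=8^{-i}d_Y(x_i,y_i)$. For equal strings, put $d((x,u),(x,v))=8^{-h-1}|u-v|/w$. To check the triangle inequality, regard the position as coordinate $h+1$ and take two points that first differ at index $i$. A third point that differs from them earlier is at least $8^{1-i}$ away from both. For any other third point, use the triangle inequality in coordinate $i$. The \emph{grid} is $\Gamma=Y^h\times\{1,\dots,w\}$.
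\end{exa}

\begin{lem}[expansion of the hub space]\label{lem:hub}
Let $A$ be obtained from $\Gamma$ by deleting at most one point and adding at most two points of $X$. Then $c(A)\le3a$.
\end{lem}
\begin{proof}
Fix a center in $A$. Let $f(t)$ and $f_A(t)\ge1$ count the points of $\Gamma$ and $A$ within distance $t$ of it. If $2t<8^{-h}$, we are counting integers in intervals, so $f(2t)\le2f(t)+2$.

Otherwise both balls contain all grid points with the string of the center. The remaining distances are powers of two, and $(t,2t]$ contains only one power of two. As the radius passes the values $8^{-i}\cdot\{1,2,4\}$, the count grows in the proportions $1:(a+1):a^2$ if the $i$-th symbol of the center is ordinary, and $1:a:a^2$ if it is a hub. So $f(2t)\le(a+1)f(t)$.

In both cases $f_A(2t)\le(a+1)(f_A(t)+1)+4\le3af_A(t)$.
\end{proof}

Consider inputs in $X$ with $N$ \emph{hidden} points, all other points being fixed. A hidden point is \emph{touched} if the algorithm evaluates its distance to another input point with the same string.

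\begin{lem}[cost of touching]\label{lem:touch}
Let $a$ exceed an absolute constant. Suppose that the hidden points either have fixed positions and independent uniform strings, or form a uniformly random ordering of $\Gamma$. An algorithm that touches at least $N/3$ of them in expectation makes $\Omega(Nha^2)$ distance evaluations in expectation.
\end{lem}
\begin{proof}
In the second case, first let the hidden points be independent uniform elements of $\Gamma$. The true distribution is this one conditioned on distinctness, an event of probability $N!/N^N\ge e^{-N}$. So we may work with independent strings if we multiply upper bounds on probabilities by $e^N$.

Fix the random bits, all positions, and the places and values of all hub symbols. The other coordinates of hidden points are \emph{variables}, independent and uniform over $b$ values. Maintain a partition of the variables and the ordinary symbols into classes known to be equal, starting with singletons. Evaluate a distance by comparing coordinates from left to right until they differ. Call a comparison a \emph{test} if both coordinates are ordinary and lie in different classes. A successful test merges the classes. The results of all other comparisons are already known. Each evaluation has at most one failed test.

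The sequence of test results determines the run. A prescribed sequence with $\mu$ successes imposes $\mu$ independent equalities, so it has probability at most $b^{-\mu}$. Hence the true probability of $\mu$ successes within $T$ evaluations is at most $e^N\binom{T+\mu}{\mu}b^{-\mu}$. Take $\mu=\lceil Nh/24\rceil$ and $T=\lfloor e^{-30}\mu b\rfloor$. For $b\ge e^{30}$ this probability is at most
$$\big(e^{25}(T+\mu)/(\mu b)\big)^\mu\le(2e^{-5})^\mu<1/16 .$$

On the other hand, at least $N/6$ points are touched with probability at least $1/6$. The hidden points have more than $Nh/12$ hub coordinates with probability at most $12/a\le1/24$. So with probability at least $1/8$, the touched points have at least $Nh/12$ variables. Each of these lies in a class of size at least two, which requires at least $\mu$ successes. Thus more than $T$ evaluations are made with probability at least $1/16$.
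\end{proof}

\begin{thm}[lower bound for Problem~\ref{pro:knn}]\label{thm:lower}
Let $c,m,n$ exceed an absolute constant, $1\le k\le n/2$ and $s=\min\{m,n\}$. Consider a randomized algorithm that accesses the metric only through distances between input points. Suppose that it is correct with probability at least $2/3$ whenever $|Q|\le m$, $k\le|R|\le n$ and $\max_{q\in Q}c(R\cup\{q\})\le c$. Then on some such input its expected time is
$$\Omega\big(\min\{mn,\;c^2(m+n)(1+\log_cs)+cmk\}\big).$$
\end{thm}
\begin{proof}
We bound the two summands separately. For the first we may assume $k=1$, since the nearest of $k$ returned points is found in time proportional to the output. In Example~\ref{exa:hub}, take
$$a=\big\lfloor\min\{c/3,\sqrt{s/4}\}\big\rfloor,\qquad h=\lfloor\log_{a^2}(s/4)\rfloor\ge1,\qquad w=\lfloor n/a^{2h}\rfloor\ge4 .$$
Then $n/2\le|\Gamma|\le n$. By Lemma~\ref{lem:hub}, all inputs in the next two cases satisfy the expansion bound.

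\smallskip\noindent\textbf{Case $m<n$.}
Let $Q=Y^h\times\{0\}$. Let $R$ be a random ordering of $\Gamma$, with all $N=|\Gamma|$ points hidden. Moving one point $y\in R$ to position $1/2$ makes it the unique nearest neighbor of a query. This does not change the run unless $y$ is touched. So on the original input, $y$ is touched or returned with probability at least $2/3$. At most $|Q|\le N/4$ points are returned, hence at least $N/3$ are touched in expectation.

\smallskip\noindent\textbf{Case $m\ge n$.}
Let $R=\Gamma$ be fixed, and hide all $N=m$ queries. The $j$-th query has a uniform string and position $1+j/(4m)$. Moving it to position $1.9$ changes its unique nearest neighbor, but does not change the run unless it is touched. So each query is touched with probability at least $1/3$.

\smallskip
In both cases Lemma~\ref{lem:touch} gives time $\Omega((m+n)ha^2)$. If $a=\lfloor c/3\rfloor$, this is $\Omega(c^2(m+n)(1+\log_cs))$. Otherwise it is $\Omega(mn)$.

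The second summand matters only for $k\ge2$. Take $g=\lfloor\min\{c/3,n/(k-1)\}\rfloor\ge2$ intervals of length $1/8$, with distance $1$ between any points of different intervals. Let $R$ have $k-1$ equally spaced points in each interval. Place $m$ queries at other points of the first interval. For a query $q$ and a point $y\in R$ of another interval, lower $d(q,y)$ by an amount smaller than every positive distance in the input. The result is a metric in which $y$ must be returned for $q$. In both metrics, $R$ together with any one query has expansion constant at most $\max\{5,g+1\}\le c$. So on the original input, the pair $(q,y)$ is evaluated or returned with probability at least $2/3$. There are $m(g-1)(k-1)=\Omega(m\min\{n,ck\})$ such pairs.
\end{proof}

\section{Discussion: contributions and open problems}

First, Theorem~\ref{thm:main} lowers the powers $c^{10}$ for construction and $c^{12}$ for search in \cite{E,EK} to a single factor $c^2$ for both, under the same hypothesis on the input. It allows equal distances and needs no bound on the aspect ratio or on the expansion of $Q$.

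Second, Theorem~\ref{thm:lower} shows that this exponent is optimal. For all sufficiently large $c$, the better of Corollary~\ref{cor:batch} and brute force is within a factor $O(\log^2c)$ of optimal whenever $k\le\log^2c$. It is within a constant factor in two regimes: when $k\le\log_cs$ and $\log s\ge\log^3c$, and when $\max\{k,n/m\}\ge(c\log n)^{23}$.

Third, the speed has a price. The compressed cover tree is deterministic, takes space $O(n)$, and bounds each query separately. Our times are expected. For large $k$, the expected space is $O(n)$ and each query is bounded separately. For small $k$, the query time is amortized and the proved space bound is $O(c^2\Lambda^2(m+n))$ in expectation. Our bounds also take no advantage of a doubling constant much smaller than $c$.

Finally, two gaps remain in the time itself. We do not know whether the additive term $\log^2c$ is necessary. For intermediate $k$, we do not know whether the term $c^2mk$ can be lowered to $cmk$ while the construction stays quadratic in $c$.

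\end{document}
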